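\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{mydef}{Definition}
\newtheorem{bsp}{Example}
\newtheorem{rem}{Remark}
\newcommand{\T}{\mathcal{T}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bt}{\bar\theta}

\title{Reconstructing Staged Trees without Variables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that a square-free staged tree can be reconstructed, up to statistical equivalence, in time polynomial in its number of atoms, when no variables, ordering or event tree are supplied. The input may be an arbitrary polynomial parametrization of the model, a single generic distribution known to polynomially many digits, or a sample of small groups drawn from heterogeneous populations. In particular, one can decide in randomized polynomial time whether a parametric model is, up to inequality constraints, a square-free staged tree model. The same question for unrestricted staged trees is NP-hard. The reconstruction rests on an exchange property which allows stages to be chosen greedily.
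\end{abstract}

\noindent\emph{MSC:} Primary 62H22; secondary 62R01, 68Q17.\\
\emph{Keywords:} Algebraic Statistics; Causal Discovery; Chain Event Graphs; Staged Trees.

\section{Introduction}

A \emph{staged tree}, or equivalently a \emph{Chain Event Graph}, describes a discrete model through events rather than random variables~\cite{SA}. Every discrete Bayesian network (BN) is a special case. G\"orgen and Smith~\cite{GS} studied when two staged trees represent the same model. They observed that an equivalent tree can depict quite different variables, and in a study of child health they used this to suggest a variable which had not been recorded. They also raised the question of how to tell whether a given parametric model has a tree representation at all.

Both points lead to one inverse problem. We are given a model on a set of $n$ atoms which carries no further structure. Can we find a staged tree which represents it? The problem matters for two reasons. It is the recognition problem for this model class. It is also what causal discovery with staged trees amounts to when the variables are to be inferred along with their order. Search is of little help, because even a single vertex of the tree could be any of exponentially many events.

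Existing methods are given part of the answer. Algorithms for model selection fix the event tree~\cite{FS,SRLV} or search over orderings of given variables~\cite{CS,LV}. The algorithm of G\"orgen, Bigatti, Riccomagno and Smith~\cite{GBRS}, which is the closest earlier work, finds all staged trees with a given interpolating polynomial. It needs the edge labels as indeterminates, and it searches through primary decompositions with no polynomial bound on its running time. Duarte and G\"orgen~\cite{DG} derive quadratic equations from a given tree, and Duarte, Marigliano and Sturmfels~\cite{DMS} decide the equivalence of two given trees through their Horn pairs. Outside this literature, Garrabrant~\cite{Ga} proposed inferring temporal structure without prescribed variables, and causal representation learning recovers latent variables from vectors of measurements: see \cite{ZWG} for discrete models and \cite{LJA} for finite-sample results in linear models. We know of no polynomial-time method for the problem above, even when the model is a BN whose cells have been shuffled.

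Our central theorem, proved in Section~\ref{sec:rec}, solves the problem for all square-free staged trees, which is the class treated in~\cite{GS}. It uses only linear algebra on the quadratic equations of the model. The main finding is an \emph{exchange property}. A candidate stage of a certain simple form either occurs in an equivalent tree, together with the stages chosen so far, or is ruled out by a cubic polynomial which is positive on the whole model. So stages can be chosen one at a time and never need to be revised.

In Section~\ref{sec:app} we apply this to three kinds of input. From any polynomial parametrization we decide whether the model is a square-free staged tree model, and construct a tree if it is (Theorem~\ref{thm:par}). From one generic distribution, given as a list of $n$ rounded numbers, we recover the model that generated it (Theorem~\ref{thm:one}). From grouped data we do the same with an explicit sample size (Theorem~\ref{thm:data}), which for BNs with diffuse parameters is polynomial in~$n$. In Section~\ref{sec:hard} we prove that recognition becomes NP-hard once a stage may be repeated along a path. A short discussion follows.

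\section{Staged Tree Models on a Bare Sample Space}\label{sec:trees}

Let $\Omega$ be a set of $n\ge2$ \emph{atoms}. Its subsets are \emph{events}, and we write $p(A)=\sum_{\omega\in A}p_\omega$. An \emph{event tree} is a rooted tree whose leaves are the atoms and whose other vertices have at least two children. The event of all atoms below a vertex $v$ is denoted $\Lambda(v)$.

\begin{mydef}[Staged tree]
A \emph{staged tree} $\T$ is an event tree whose non-leaf vertices are partitioned into \emph{stages}. Each stage has its own set of labels, and these are assigned bijectively to the edges leaving each of its vertices. Let the labels of each stage range over the positive probability vectors, and let $p_\omega$ be the product of the labels on the path to~$\omega$. The resulting set of distributions is the \emph{model} of $\T$. Trees with the same model are \emph{statistically equivalent}. We call $\T$ \emph{square-free} if no path from the root meets a stage twice.
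\end{mydef}

A stage with $k$ labels can be replaced, at all of its vertices, by the same chain of $k-1$ new binary stages. This stick-breaking changes neither the model nor square-freeness. Until Section~\ref{sec:hard}, $\M$ denotes the model of a square-free staged tree, and a \emph{representation} is a binary square-free staged tree with model $\M$. It has at most $n-1$ stages. A vertex $v$ in stage $s$ has children $v^0$ and $v^1$, reached with probabilities $\theta_s$ and $\bt_s=1-\theta_s$. We interchange the names $0$ and $1$ within a stage whenever convenient.

\begin{mydef}[Split]
A \emph{split} is a pair $(C,D)$ of disjoint nonempty events. Its \emph{odds} are the function $p(C)/p(D)$ on $\M$. The \emph{split of a stage} $s$ is $(E_s^0,E_s^1)$, where $E_s^i=\bigcup_{v\in s}\Lambda(v^i)$. We put $E_s=E_s^0\cup E_s^1$.
\end{mydef}

A representation with stage set $S$ is a decision tree on the cube $\{0,1\}^S$: a point $z$ moves from $v\in s$ to $v^{z_s}$. We identify an event with the set of points that arrive in it. Then $p(A)$ is the probability of $A$ when the coordinates are independent and $z_s=0$ with probability $\theta_s$. As a polynomial in $\theta$ it has degree at most one in each parameter, and its values at the corners of $[0,1]^S$ are those of the indicator of~$A$. Every $\theta\in[0,1]^S$ gives a point in the closure of $\M$.

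Flipping the coordinate $z_s$ preserves $\Lambda(v)$ for each $v\in s$, so $p(E_s^0)=\theta_s\,p(E_s)$. In particular the parameters are rational functions of $p$, and $\M$ is a manifold of dimension $\#S$. The flip also preserves every atom outside $E_s$. Hence, for every event $G$,
\begin{gather}
G\subseteq\{z_s=i\}\quad\text{if and only if}\quad G\subseteq E_s^i,\label{eq:fix}\\
\partial p(G)/\partial\theta_s=p(E_s)\bigl(p(G\mid E_s^0)-p(G\mid E_s^1)\bigr).\label{eq:der}
\end{gather}

A \emph{box} is a nonempty event which is a subcube. Atoms and the events $\Lambda(v)$ are boxes. The probability of a box is a product of labels, one for each coordinate that it fixes. Two boxes \emph{conflict} at $s$ if they fix $z_s$ to opposite values, so disjoint boxes conflict somewhere. Which events are boxes depends on the representation, but there are never many.

\begin{lem}\label{lem:boxes}
A representation has at most $n^2$ boxes.
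\end{lem}

\begin{proof}
A single leaf has one box. Let the two subtrees of the root have $n_0$ and $n_1$ leaves. A box which fixes the root's coordinate is a box of one subtree. A box which does not is determined by a subcube that is a box of both. By induction there are at most $n_0^2+n_1^2+\min(n_0,n_1)^2\le n^2$ boxes.
\end{proof}

Let $\Q$ be the space of quadratic forms in the $p_\omega$, with the Euclidean norm $\|q\|$ on coefficients. We set
\[
|q|_\M=\sup_{p\in\M}|q(p)|,\qquad I=\{q\in\Q:|q|_\M=0\}.
\]
A \emph{minor} is a form $p(A)p(D)-p(B)p(C)$, where $A,B,C,D$ are events. It has integer coefficients and norm at most $2n$. For a vertex $v$ in stage $s$, the minor
\begin{equation}\label{eq:minor}
q_v=p(\Lambda(v^0))\,p(E_s^1)-p(\Lambda(v^1))\,p(E_s^0)
\end{equation}
lies in $I$. The vanishing of all $q_v$ says that transition probabilities agree within stages, so these minors cut out $\M$ in the open simplex; compare~\cite{DG}. Thus $I$ determines $\M$. The difficulty is that an arbitrary basis of $I$ displays neither these minors nor the events in them.

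\section{A Reconstruction from Quadratic Equations}\label{sec:rec}

\subsection{Obstructions and the Exchange Property}

We need one way of passing between representations. It combines the ideas behind the swap and resize operators of~\cite{GS}.

\begin{lem}\label{lem:rot}
Suppose that stages $x$ and $y$ of a representation have splits $(C\cup C',D)$ and $(C,C')$. Then there is a representation in which $x$ has split $(C,D)$, $y$ has split $(C\cup D,C')$, and every other stage keeps its split.
\end{lem}

\begin{proof}
No vertex of $y$ lies above a vertex of $x$, since $E_y$ does not meet $D$. As $E_y=E_x^0$, every vertex of $y$ therefore lies in a subtree rooted at $v^0$ for some $v\in x$, and every path through such a subtree meets $y$. Rebuild each of these subtrees with $y$ at its root: below outcome $i$, place a copy of the old subtree in which each vertex $w\in y$ is replaced by the subtree at $w^i$. Every atom keeps its set of labels.

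Now $y$ occurs exactly at the vertices $v^0$ with $v\in x$. So each $v\in x$ starts the same three-way choice between $C$, $C'$ and $D$, with probabilities $(\theta_x\theta_y,\theta_x\bt_y,\bt_x)$. This vector ranges over the open simplex, and its parameters occur nowhere else. Make the choice instead by first separating $C\cup D$ from $C'$ and then $C$ from $D$, and call these stages $y$ and $x$.
\end{proof}

For an event $G$ let $\Delta_G=\sum_{\omega\in G}p_\omega\,\partial/\partial p_\omega$. For a split $(C,D)$ consider the derivation
\[
\partial_{C,D}=p(D)\Delta_C-p(C)\Delta_D ,
\]
which describes moving probability proportionally from $D$ to $C$. By the chain rule, for every stage $s$ and every $q\in\Q$ we have on $\M$
\begin{equation}\label{eq:chain}
\theta_s\bt_s\frac{\partial q}{\partial\theta_s}=\bt_s\Delta_{E_s^0}q-\theta_s\Delta_{E_s^1}q,
\qquad
\partial_{E_s^0,E_s^1}\,q=p(E_s)\,\theta_s\bt_s\frac{\partial q}{\partial\theta_s}.
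\end{equation}
So if $(C,D)$ is the split of a stage, then $\partial_{C,D}q$ vanishes on $\M$ for all $q\in I$. The next definition describes a strong failure of this condition.

\begin{mydef}[Obstruction]
A split $(C,D)$ is \emph{obstructed} if there are a minor $q\in I$ and nonempty events $G,G'$ such that
$\partial_{C,D}q\ge p(C)p(D)p(G)p(G')$ everywhere on $\M$.
\end{mydef}

\begin{mydef}[Simple split]
Let $Z$ be a set of stages of a representation and let $x\in Z$. A split is \emph{simple on $Z$ with pivot $x$} if its odds are $a/b$, where $a$ and $b$ are products of labels formed as follows. The stage $x$ contributes one of its labels to $a$ and the other to $b$. Every other stage of $Z$ contributes a single label, either to $a$ or to $b$.
\end{mydef}

Both notions are symmetric in $C$ and $D$.

\begin{prop}[Exchange]\label{prop:ex}
Let $(C,D)$ be simple on $Z$ with pivot $x$ in a representation $\T$. If $(C,D)$ is not obstructed, then there is a representation in which $x$ has split $(C,D)$ and every stage outside $Z$ has the same split as in $\T$.
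\end{prop}

\begin{proof}
We use induction on $\#Z$, and assume that $\theta_x$ divides $a$. The polynomials $a$ and $b$ are coprime, so $p(C)=ah$ and $p(D)=bh$ for a polynomial $h$. Since probabilities of events have degree at most one in each parameter, $h$ involves no stage of $Z$. Use $a$ and $b$ also for the subcubes that they define. Evaluating at corners gives
\[
C=a\cap H,\qquad D=b\cap H,
\]
for a nonempty subset $H$ of the cube which is preserved by all flips in $Z$. As $a$ and $b$ share only the coordinate $x$, there is a point $z\in C$ whose flip $z'$ at $x$ lies in $D$.

For a nonempty event $G$ we have $\partial_{C,D}\,p(G)=p(G)f(G)$, where
\[
f(G)=p(D)\,p(C\mid G)-p(C)\,p(D\mid G).
\]
Consider a vertex $v$ in a stage $y$, and abbreviate $V^i=\Lambda(v^i)$. The product rule applied to \eqref{eq:minor} gives, on $\M$,
\begin{equation}\label{eq:key}
\partial_{C,D}\,q_v=w\,\Bigl\{\bigl[f(V^0)-f(V^1)\bigr]-\bigl[f(E_y^0)-f(E_y^1)\bigr]\Bigr\},
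\end{equation}
where $w=p(V^0)p(E_y^1)=p(V^1)p(E_y^0)$.

Take for $v$ the last vertex on the path of $z$ with $\Lambda(v)\not\subseteq C$, and name the outcomes of $y$ so that $z_y=0$. Then $V^0\subseteq C$ and $V^1\not\subseteq C$. So the flip at $y$ does not preserve $C$, and either $y\notin Z$ or $y$ occurs in $a$.

\emph{Case 1: $y\notin Z$.} Then $\Lambda(v)\subseteq a$, so $\Lambda(v)$ does not meet $D$, and the first bracket in \eqref{eq:key} is $p(D)(1-p(C\mid V^1))$. By \eqref{eq:der}, the second bracket multiplied by $p(E_y)$ is
$p(D)\,\partial p(C)/\partial\theta_y-p(C)\,\partial p(D)/\partial\theta_y$.
This is zero, because the odds $a/b$ do not involve $\theta_y$. Hence
\[
\partial_{C,D}\,q_v=p(D)\,p(E_y^0)\,p(V^1\setminus C).
\]
This is an obstruction, so the case does not occur.

\emph{Case 2: $y\ne x$ occurs in $a$.} Then $C\subseteq E_y^0$ by \eqref{eq:fix}, and the flip at $y$ preserves $D$. The two brackets are $p(D)$ and $p(D)p(C\mid E_y^0)$. Hence
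\[
\partial_{C,D}\,q_v=p(D)\,p(V^1)\,p(E_y^0\setminus C).
\]
As there is no obstruction, $C=E_y^0$. The event $E_y$ is the union of $C$ and its flip, so $(E_y,D)$ is a split. Its odds are $(a/\theta_y)/b$, so it is simple on $Z\setminus\{y\}$ with pivot $x$.

For $q\in I$, the first identity in \eqref{eq:chain} gives $\Delta_Cq=\theta_y\Delta_{E_y}q$ on $\M$. Since also $p(C)=\theta_y\,p(E_y)$, we get $\partial_{C,D}q=\theta_y\,\partial_{E_y,D}q$. So an obstruction of $(E_y,D)$ would be an obstruction of $(C,D)$, and there is none. By induction there is a representation in which $x$ has split $(E_y,D)$, while $y$ and all stages outside $Z$ keep their splits. Lemma~\ref{lem:rot} now proves the claim.

\emph{Case 3: $y=x$.} We can argue in the same way with $z'$ and $D$ in place of $z$ and $C$. So we may assume that the last vertex on the path of $z'$ whose event is not contained in $D$ is also in stage $x$. The two paths agree until they reach $x$, and each meets $x$ once. So this vertex is $v$, and $V^1\subseteq D$. By \eqref{eq:fix}, $C\subseteq E_x^0$ and $D\subseteq E_x^1$. The brackets are $p(D)+p(C)$ and $p(D)p(C\mid E_x^0)+p(C)p(D\mid E_x^1)$. Hence
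\[
\partial_{C,D}\,q_v=p(D)\,p(V^1)\,p(E_x^0\setminus C)+p(C)\,p(V^0)\,p(E_x^1\setminus D).
\]
As there is no obstruction, $(C,D)$ is already the split of $x$.

When $Z=\{x\}$, Case 2 cannot arise, and this starts the induction.
\end{proof}

\subsection{Four Linear Queries}

The reconstruction asks questions of one kind only: does a linear functional vanish on the solutions of a linear system? We state these with margins, so that they can later be answered from inexact data.

Fix a probability measure $\nu$ on $\M$, possibly a point mass, and put
\begin{equation}\label{eq:pi}
\pi=\min_{\omega_1,\dots,\omega_4\in\Omega}\E_\nu[p_{\omega_1}p_{\omega_2}p_{\omega_3}p_{\omega_4}]>0.
\end{equation}
These moments sum to one, so $\pi\le n^{-4}$. If two atoms conflict at $k$ stages, the product of their probabilities is at most $4^{-k}$. So in any representation the largest number $\kappa$ of conflicts between two atoms satisfies $16^\kappa\le1/\pi$.

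\begin{mydef}[Query]
A \emph{query} consists of a Euclidean space $U$, a linear map $u\mapsto q^u$ from $U$ to $\Q$, and a linear functional $L$ on $U$. It is \emph{positive} if there is $u$ with $\|u\|\le2n$ such that $q^u$ is a minor in $I$ and $|L(u)|\ge\pi$. It is \emph{negative} if $|L(u)|\le\pi^{-4}|q^u|_\M$ for all $u$. A \emph{valid answer} is ``yes'' for a positive query, ``no'' for a negative query, and either of these otherwise.
\end{mydef}

We use the following four queries. None of them refers to a representation.
\begin{enumerate}[(Q1)]
\item For splits $(A,B)$ and $(C,D)$: $U=\R$, $q^u=u\,(p(A)p(D)-p(B)p(C))$ and $L(u)=u$.
\item For atoms $\alpha\ne\beta$: $U=\Q$, $q^u=u$, and $L(u)$ is the coefficient of $p_\alpha p_\beta$ in $u$.
\item For a split $(A,B)$ and an atom $\omega$: $U$ consists of pairs $u=(\ell,\ell')$ of linear forms, $q^u=p(A)\ell'-p(B)\ell$, and $L(u)$ is the coefficient $\ell_\omega$ of $p_\omega$ in $\ell$.
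\item For a split $(C,D)$: $U=\Q$, $q^u=u$ and $L(u)=\E_\nu[\partial_{C,D}u]$.
\end{enumerate}

\begin{lem}\label{lem:q}
The following hold in every representation.
\begin{enumerate}[a)]
\item (Q1) is positive if the two splits have the same odds, and negative otherwise.
\item (Q2) is negative if $\alpha$ and $\beta$ conflict at exactly one stage, and positive otherwise.
\item If $(A,B)=(\Lambda(v^0),\Lambda(v^1))$ with $v\in s$, then (Q3) is positive for $\omega\in E_s^0$, and negative otherwise.
\item (Q4) is negative for the split of a stage, and positive for an obstructed split.
\end{enumerate}
\end{lem}

\begin{proof}
a) For equal odds take $u=1$. Otherwise the minor is a nonzero integer polynomial $F(\theta)$ of degree at most two in each parameter. Choose a face of $[0,1]^S$ of least dimension $r$ on which $F$ is not identically zero. As $F$ vanishes on the boundary of this face, it equals $c\prod_j\theta_j\bt_j$ there, where $c$ is a nonzero integer and $j$ runs over the $r$ free parameters. So $\sup|F|\ge4^{-r}$, and it remains to bound $r$.

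On the face, each nonzero product $p_\alpha p_\beta$ has for each $j$ one of the factors $1$, $\theta_j$, $\bt_j$, $\theta_j^2$, $\bt_j^2$ or $\theta_j\bt_j$, and the last kind occurs at most $\kappa$ times. Independently for each $j$, pick one of the first five factors uniformly at random, and take a linear functional on quadratics in $\theta_j$ which vanishes on it but not on $\theta_j\bt_j$. The tensor product of these functionals is nonzero on $F$, and hence on some $p_\alpha p_\beta$. For a fixed pair this has probability at most $(4/5)^{r-\kappa}$. Thus $1\le n^2(4/5)^{r-\kappa}$, which gives $4^r\le4^\kappa n^{13}\le\pi^{-4}$.

b) Suppose there is one conflict. Fix all other parameters at $0$ or $1$, consistently with both atoms. This shows that all distributions on $\{\alpha,\beta\}$ lie in the closure of $\M$. Evaluating $u$ at the two point masses and their midpoint gives $|L(u)|\le6|u|_\M$. If there is a second conflict, it takes place at two vertices $v,w$ of one stage after the paths have separated. The minor $p(\Lambda(v^0))p(\Lambda(w^1))-p(\Lambda(v^1))p(\Lambda(w^0))$ lies in $I$ and contains $p_\alpha p_\beta$ with coefficient $\pm1$.

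c) For $\omega\in E_s^0$ take $u=(p(E_s^0),p(E_s^1))$. Otherwise let $Y$ be the set of stages at which $\Lambda(v)$ and $\omega$ conflict. Then $\#Y\le\kappa$ and $s\notin Y$. Set $\theta_s=0$, and fix the remaining parameters outside $Y$ at $0$ or $1$, consistently with both $\Lambda(v)$ and $\omega$. For $j\in Y$ let $t_j$ be the label of $j$ on the path to $v$. Then $q^u=-\ell\prod_{j\in Y}t_j$. Here $\ell$ is affine in each $t_j$, and it equals $\ell_\omega$ when all $t_j=0$. Any affine function $g$ satisfies
\[
|g(0)|=|2g(\tfrac12)-g(1)|\le5\sup_{0\le t\le1}|t\,g(t)|.
\]
Applying this in each variable yields $|\ell_\omega|\le5^\kappa|q^u|_\M\le\pi^{-1}|q^u|_\M$.

d) A quadratic $g$ on $[0,1]$ satisfies Markov's inequality $|g'|\le8\sup|g|$. So for the split of a stage, \eqref{eq:chain} gives $|L(u)|\le2|u|_\M$. For an obstructed split, the obstructing minor has $L(u)\ge\pi$.
\end{proof}

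\subsection{The Greedy Reconstruction}

For a split $(A,B)$, let $A^*$ be the set of atoms for which (Q3) is answered ``yes'', and define $B^*$ in the same way from $(B,A)$. By Lemma~\ref{lem:q}(c), this extends the two children of a vertex to the split of its entire stage.

The algorithm keeps a list $\Sigma$ of splits, initially empty, and a family $\B$ of events, initially the singletons. It repeats the following until $\Omega\in\B$.

\medskip\noindent\textbf{Merge.} If there are disjoint $A,B\in\B$ with $A\cup B\notin\B$ such that $(A,B)$ has the same odds as a split in $\Sigma$, then add $A\cup B$ to $\B$. Record $A$ and $B$ as its children and that split as its stage.

\medskip\noindent\textbf{Discover.} If no merge is possible, find disjoint $A,B\in\B$ such that
\begin{enumerate}[(i)]
\item (Q2) is answered ``no'' for some $\alpha\in A$ and $\beta\in B$;
\item each side of each split in $\Sigma$ contains both or neither of the events $A$ and $B$;
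\item $(A^*,B^*)$ is a split with the same odds as $(A,B)$, and (Q4) is answered ``no'' for it.
\end{enumerate}
Add $(A^*,B^*)$ to $\Sigma$.

\medskip
Odds are compared by (Q1). The output is the tree obtained by unfolding the records from~$\Omega$. Events are never removed from $\B$, so a merge which turns out to be useless does no harm.

\begin{thm}\label{thm:main}
Let $\M$ be any square-free staged tree model on $n$ atoms. Given valid answers to its queries, and whatever choices it makes, the algorithm stops within $n^2+n$ rounds and returns a representation of $\M$. Its running time and number of queries are polynomial in $n$.
\end{thm}

\begin{proof}
We show that at all times there is a representation $\T$ in which the members of $\Sigma$ are the splits of distinct stages. This holds at the start, and merges do not affect it.

In any such $\T$, all members of $\B$ are boxes. Indeed, singletons are boxes. If two boxes have odds $\theta_s/\bt_s$, then by unique factorization they fix $z_s$ to $0$ and $1$ and impose the same conditions otherwise. So their union is a box, of which they are the two halves along $s$. It follows from Lemma~\ref{lem:boxes} that $\#\B\le n^2$. Also $\#\Sigma\le n-1$.

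Suppose that a discovery is made from $(A,B)$. Every conflict of the boxes $A$ and $B$ is a conflict of $\alpha$ and $\beta$. So by (i) and Lemma~\ref{lem:q}(b), they conflict at exactly one stage $x$. Let $Z$ be the set of stages on which $A$ and $B$ impose different conditions, including those fixed by only one of them. Then $(A,B)$ is simple on $Z$ with pivot $x$, and by (iii) so is $(A^*,B^*)$. By (ii) and \eqref{eq:fix}, no stage of $\Sigma$ lies in $Z$. By (iii) and Lemma~\ref{lem:q}(d), $(A^*,B^*)$ is not obstructed. Proposition~\ref{prop:ex} provides a representation for the enlarged list.

Next, the algorithm cannot get stuck. Suppose that $\Omega\notin\B$ and no merge is possible. Choose a lowest vertex $v$ of $\T$ with $\Lambda(v)\notin\B$. Then $A=\Lambda(v^0)$ and $B=\Lambda(v^1)$ lie in $\B$, and the stage $s$ of $v$ is not in $\Sigma$, since otherwise they could be merged. A point of $A$ and its flip at $s$ lie in atoms which conflict only at $s$, so (i) holds. The boxes $A$ and $B$ differ only at $s$, so (ii) holds by \eqref{eq:fix}. Finally $(A^*,B^*)=(E_s^0,E_s^1)$, so (iii) holds by Lemma~\ref{lem:q}.

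Every round enlarges $\B$ or $\Sigma$ and inspects at most $n^4$ pairs, which gives the bounds. In the output tree the root is the whole cube of $\T$, and each vertex is halved along the coordinate of its recorded stage. So no stage is repeated on a path, and each atom receives the same product of labels as in $\T$. Hence the output represents $\M$.
\end{proof}

\begin{bsp}
Let $\Omega=\{1,\dots,5\}$ and let $I$ be spanned by $q=p_2p_3-p_1p_4$. The pair $(\{5\},\{1\})$ satisfies (i) and (ii), but $\partial_{\{5\},\{1\}}q=p_1p_4p_5$ is an obstruction. The pair $(\{1\},\{2\})$ extends to the split $(\{1,3\},\{2,4\})$, which is accepted and produces the merges $\{1,2\}$ and $\{3,4\}$. The algorithm may now accept $(\{1,2\},\{3,4\})$ and finish with $(\{1,2,3,4\},\{5\})$. It may equally accept $(\{5\},\{1,2\})$ and finish with $(\{1,2,5\},\{3,4\})$. These two trees are statistically equivalent.
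\end{bsp}

\section{Recovering a Statistical Equivalence Class}\label{sec:app}

It remains to answer the queries. In the first two applications we use the following observation.

\begin{rem}\label{rem:exact}
Let $J\subseteq I$ be a subspace which contains all minors in $I$. It is valid to answer ``yes'' exactly when $L$ is not identically zero on $\{u:q^u\in J\}$. So a rational basis of $I$ and any one rational point of $\M$, taken as $\nu$, yield a representation in deterministic polynomial time.
\end{rem}

\subsection{Recovery from a Parametrization}

Let $\psi$ be a polynomial map from $(0,1)^r$ into the open simplex on $\Omega$, given by arithmetic formulas with rational constants. We say that $\psi$ \emph{parametrizes} a staged tree model if its image lies in that model and has the same dimension. Thus we disregard inequality constraints. The parameters of $\psi$ need not resemble edge labels.

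\begin{thm}\label{thm:par}
There is a randomized polynomial-time algorithm with bounded error which decides whether $\psi$ parametrizes a square-free staged tree model, and returns a representation if it does.
\end{thm}

\begin{proof}
Evaluate $\psi$ at $n^2$ independent random points of a fine rational grid, and let $J$ be the space of quadratic forms which vanish at these values. By the Schwartz--Zippel lemma, as long as the forms vanishing at the earlier values include one that does not vanish on the image, the next value lowers the dimension with high probability. So with high probability $J$ consists exactly of the forms vanishing on the image. Likewise, the rank of the Jacobian at a random grid point gives the dimension of the image. The degrees involved are bounded by a polynomial in the input size, so grid points of polynomial length suffice.

If $\psi$ parametrizes $\M$, its image contains an open subset of $\M$, so $J=I$. Run the algorithm with the answers of Remark~\ref{rem:exact}, and reject if it gets stuck or exceeds $n^2+n$ rounds. Accept if the output is square-free, its minors \eqref{eq:minor} lie in $J$, and its number of stages is the dimension of the image. These checks imply that $\psi$ parametrizes the model of the output. By Theorem~\ref{thm:main} they succeed whenever such a model exists.
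\end{proof}

\subsection{Recovery from a Single Distribution}

The minors have small integer coefficients. So a space containing them can be computed from one point by lattice reduction, in the way that Kannan, Lenstra and Lov\'asz~\cite{KLL} compute the minimal polynomial of an algebraic number. We use the following result from~\cite{LLL}. From a basis of a rational lattice one can compute in polynomial time a basis $e_1,e_2,\dots$ whose Gram--Schmidt vectors $e_k^*$ satisfy $\|e_j\|^2\le2^{k-1}\|e_k^*\|^2$ for all $j\le k$.

\begin{thm}\label{thm:one}
Let the label vectors of an unknown square-free staged tree be random, with joint density at most $\rho$ relative to the uniform distribution, and let $p$ be the resulting distribution. Let $0<\delta<1$. There is a deterministic algorithm which, given $\rho$, $\delta$ and the numbers $p_\omega$ to $O(n^5+n\log(\rho/\delta))$ binary places, runs in polynomial time and returns a statistically equivalent tree with probability at least $1-\delta$.
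\end{thm}

\begin{proof}
Stick-breaking turns a uniform label vector into independent $\mathrm{Beta}(1,j)$ variables with $j<n$. So the $d<n$ parameters of the binary tree have joint density at most $\rho n^n$ on $[0,1]^d$.

Let $F$ be a nonzero integer polynomial of degree at most two in each of $d$ variables, and let $0<t<1$. Then $\{|F|<t^d\}$ has volume at most $4d\sqrt t$ in $[0,1]^d$. This follows by induction, applied to the leading coefficient in the last variable, because a monic polynomial of degree at most two has modulus below $t$ only within distance $\sqrt t$ of a root.

Put $h=3n2^{n^2}$. There are $2^{O(n^4)}$ integer forms $q$ with $\|q\|\le h$. By a union bound, we can choose a rational $\tau\in(0,1)$ with $\log(1/\tau)=O(n^5+n\log(\rho/\delta))$ such that, with probability at least $1-\delta$, all of these forms outside $I$ satisfy $|q(p)|\ge\tau$. Assume that this happens, and let $\nu$ be the point mass at $p$. Taking $q=p_\omega^2$ shows that $\pi\ge\tau^2$.

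Let $\gamma=\tau^2/(8nh)$ and let $\tilde p$ be the rounded input. The stated precision suffices to ensure that replacing $p$ by $\tilde p$ changes the values of $q$ and of each $\partial_{C,D}q$ by at most $\gamma\|q\|$. Consider the lattice of vectors
\[
\bigl(q,\ 4h\,q(\tilde p)/\tau\bigr),\qquad q\in\Q\text{ with integer coefficients}.
\]
A minor in $I$ gives a vector of length at most $2n+1\le3n$. Conversely, a vector of length at most $h$ has $q\in I$, since otherwise $|q(\tilde p)|\ge\tau/2$. Compute a reduced basis, and let $k$ be the last index with $\|e_k^*\|\le3n$, or zero if there is none. Every lattice vector of length at most $3n$ lies in the span of $e_1,\dots,e_k$, and these vectors have length at most $h$. So their forms span a space $J$ as in Remark~\ref{rem:exact}. This answers (Q1)--(Q3).

For (Q4), consider the norm of the functional $q\mapsto(\partial_{C,D}q)(\tilde p)$ on $J$. It is at most $\gamma$ for a negative query, and at least $\tau^2/(2n)-\gamma>\gamma$ for a positive one. Its square is computed by rational linear algebra. Theorem~\ref{thm:main} now applies.
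\end{proof}

\begin{rem}
A single distribution is usually exponentially close to some constrained model. Let $k=\lfloor n/2\rfloor$ and suppose that all $p_\omega>2^{1-k}$. By the pigeonhole principle, any $k$ atoms contain a split whose sides differ in probability by at most $2^{1-k}$. Take two such splits on disjoint sets of atoms. An exponentially small change of $p$ makes both odds equal to one, and then they can be placed in a common stage. This is why we turn to several populations for a guarantee with moderate sample sizes.
\end{rem}

\subsection{Recovery from Grouped Data}

Suppose that many populations share a staged tree but differ in its parameters. Formally, $p^1,\dots,p^N$ are independent draws from an unknown measure $\nu$ on $\M$, and from each $p^i$ we observe four independent atoms. Guo et al.~\cite{Guo} use grouped data to identify a causal graph on known variables, assuming that its mechanisms vary independently. Here the variables are unknown and the parameters may be dependent.

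Besides the smallest cell probability $\pi$ in \eqref{eq:pi}, we need a measure of how well the populations explore the model:
\[
\lambda=\inf_{q\in\Q\setminus I}\ \E_\nu[q^2]\,/\,|q|_\M^2 .
\]
This is positive exactly when the populations satisfy no quadratic equation beyond those of $\M$. In that case $I$ is the kernel of a matrix of fourth moments, a standard way of finding the equations of a support~\cite{PPL}.

\begin{thm}\label{thm:data}
Let $\M$ be an unknown square-free staged tree model, and let $\eta$ be a given rational number with $0<\eta\le\min(\pi,\lambda)$. From $N\ge\eta^{-32}\log(2n^4/\delta)$ groups of four observations, a representation of $\M$ can be computed in polynomial time, with probability at least $1-\delta$.
\end{thm}

\begin{proof}
By Hoeffding's inequality, with probability at least $1-\delta$ the empirical frequencies estimate all moments in \eqref{eq:pi} to within $\eta^{16}$. Write $\hat\E$ for the resulting estimate of $\E_\nu$ on quartic forms. Put $\varepsilon=\eta^{14}$, and recall that $\eta\le n^{-4}\le1/16$.

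In all four queries, the absolute values of the coefficients of $q^u$ sum to at most $2n^2\|u\|$. In (Q4), those of $p(\Omega)\,\partial_{C,D}u$ sum to at most $2n^3\|u\|$. Let $\hat L(u)=\hat\E[p(\Omega)\,\partial_{C,D}u]$ in (Q4), and $\hat L=L$ in the other queries. Then
\[
\bigl|\hat\E[(q^u)^2]-\E_\nu[(q^u)^2]\bigr|\le\varepsilon\|u\|^2,\qquad|\hat L(u)-L(u)|\le\varepsilon\|u\|.
\]
By solving one linear system we can compute
\[
R=\max_{u\ne0}\ \frac{\hat L(u)^2}{\hat\E[(q^u)^2]+2\varepsilon\|u\|^2}.
\]
The denominator exceeds $\E_\nu[(q^u)^2]$ by between $\varepsilon\|u\|^2$ and $3\varepsilon\|u\|^2$. For a negative query the numerator is at most $2\eta^{-9}\E_\nu[(q^u)^2]+2\varepsilon^2\|u\|^2$, so $R\le2\eta^{-9}$. For a positive query the witness $u$ gives
\[
R\ge\frac{(\eta-2n\varepsilon)^2}{12n^2\varepsilon}\ge\frac{\eta^{-23/2}}{48}>2\eta^{-9}.
\]
So answering ``yes'' exactly when $R>2\eta^{-9}$ is valid for all queries simultaneously, and Theorem~\ref{thm:main} applies.
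\end{proof}

The interpolating polynomial of~\cite{GS}, which is the formal sum over all atoms of their products of labels, controls the two constants.

\begin{prop}\label{prop:const}
Let the label vectors of a square-free staged tree be independent under $\nu$, each with density at least $c>0$ relative to the uniform distribution. Let $K$ be the value of the interpolating polynomial when each label of a stage $s$ with $k_s$ labels is replaced by $K_s=k_s^7/c$. Then $\pi\ge K^{-4}$ and $\lambda\ge K^{-2}$.
\end{prop}

\begin{proof}
A uniform vector with $k$ entries is $g/\sum_ig_i$ for independent standard exponentials $g_i$. It is independent of $\sum_ig_i$, whose fourth moment is $k(k+1)(k+2)(k+3)\le k^7$. So under $\nu$ every monomial of degree at most four in the labels of $s$ has mean at least $1/K_s$. Multiplying over the stages on four paths gives $\pi\ge K^{-4}$.

A polynomial $F$ of degree at most two on the simplex can be written as a form $\sum_{i\le j}F_{ij}\theta_i\theta_j$, and then $\sup|F|\le\max|F_{ij}|$. Projecting $F(g)$ onto the orthogonal polynomials $(g_i-1)(g_j-1)$, $i<j$, and $g_i^2-4g_i+2$ shows that $\E[F(g)^2]\ge\sum F_{ij}^2$. Hence $\sup F^2\le K_s\E_\nu[F^2]$ for such polynomials in the labels of $s$. Equivalently, the squares of the members of an orthonormal basis of these polynomials sum to at most $K_s$ at every point.

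Choose such a basis, containing $1$, for each stage. Any $q\in\Q$ is a combination of orthonormal products of basis elements, each of which involves only stages on the paths to some two atoms $\alpha,\beta$. The squares of these products sum to at most $\sum_{\alpha,\beta}\prod_sK_s\le K^2$, where $s$ runs over the stages on the two paths. The Cauchy--Schwarz inequality gives $|q|_\M^2\le K^2\E_\nu[q^2]$.
\end{proof}

\begin{bsp}
Take any BN whose variables have $k_1,\dots,k_d\ge2$ states, possibly with context-specific equalities between its conditional distributions. Then $n=\prod_ik_i$ and $d\le\log_2n$, so under the assumptions of Proposition~\ref{prop:const},
\[
K=n^8c^{-d}\le n^{8+\log_2(1/c)}.
\]
Now replace every joint state by an arbitrary code, the same in all populations. For fixed $c$, Theorem~\ref{thm:data} recovers a staged tree for this BN from polynomially many coded observations. The number of variables, their states, their order and the graph are all unknown, and the graph need not be sparse.
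\end{bsp}

\section{Staged Trees with Repeated Stages}\label{sec:hard}

We now show that square-freeness cannot be dropped from Theorem~\ref{thm:par}, unless NP has randomized polynomial-time algorithms.

\begin{thm}\label{thm:hard}
It is NP-hard to decide whether $\psi$ parametrizes the model of some staged tree. This holds even if every coordinate of $\psi$ is a product of factors $\theta_s$ and $1-\theta_s$.
\end{thm}

\begin{proof}
We reduce from satisfiability of formulas in conjunctive normal form in which each variable occurs at most three times, which is NP-complete~\cite{To}. We may assume that no clause is empty or contains a variable twice.

A \emph{point} on a set of stages is a product of one label, $\theta_s$ or $\bt_s$, for each stage in the set. Two points on the same set are \emph{adjacent} if they differ in one factor, and \emph{antipodal} if they differ in all. \emph{Merging} adjacent points replaces them by their sum, which is a point on a smaller set. We build a list of monomials.

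\emph{Variables.} For each variable take four new stages $s,t,u,w$. List the six points $\theta_sP$, where $P$ is a point on $\{t,u,w\}$ other than $\theta_t\theta_u\theta_w$ and $\bt_t\bt_u\bt_w$. Under adjacency these form a cycle. Its two perfect matchings, which we call true and false, merge them into
\[
\theta_s\theta_t\bt_u,\ \ \theta_s\theta_u\bt_w,\ \ \theta_s\theta_w\bt_t
\qquad\text{or}\qquad
\theta_s\bt_t\theta_u,\ \ \theta_s\bt_u\theta_w,\ \ \theta_s\bt_w\theta_t .
\]
Give each occurrence of the variable its own triple among $\{s,t,u\}$, $\{s,u,w\}$ and $\{s,w,t\}$. On that triple, call the point produced when the literal is false \emph{bad}, and list its antipode. The point produced when the literal is true is adjacent to this antipode. On an unused triple, list a point adjacent to both possible results.

\emph{Clauses.} For each clause, write the triples of its literals in a row, with one new stage between consecutive triples. This gives a sequence $s_1,\dots,s_r$ of distinct stages. Fix a point $\zeta$ on all of them which restricts to the bad point on each literal's triple. On every other window of three consecutive stages, list the restriction of $\zeta$ and its antipode. On every window $s_i,\dots,s_{i+3}$, list the four points which agree with $\zeta$ at $s_{i+1}$ and disagree with it at $s_{i+2}$. Because of the separating stages, different clauses use different windows.

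The four points on a long window have two perfect matchings. These deliver a pair of adjacent points to the short window on its left or on its right. In either case one delivered point is adjacent to the restriction of $\zeta$ and the other to its antipode. So the points on a short window have a perfect matching if it receives a delivery. Without a delivery, they have one exactly when it is the triple of a true literal. There are $r-2$ short and $r-3$ long windows, so some short window receives nothing. Conversely, all short windows but any prescribed one can be served, by delivering away from it. We conclude:
\begin{quote}
$(*)$ The formula is satisfiable if and only if the points on four stages can be merged in pairs so that afterwards the points on three stages can be merged in pairs.
\end{quote}

\emph{Completing the model.} Merge the points on four stages in any way. The points on each triple then fall into pairs which are adjacent or antipodal, and the cubic terms of such a pair cancel. So the sum of the list is an integer polynomial of total degree at most two, affine in each parameter. Make it constant as follows. For each nonconstant term $-cm$ with $c>0$, list $c$ copies of $m$. For each nonconstant term $cm$ with $c>0$, list $c$ copies of the summands of $1-m$, using $1-\theta_s=\bt_s$ and $1-\theta_s\theta_t=\bt_s+\theta_s\bt_t$.

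Take one further stage $x$. For every stage $s$, including $x$, list the three \emph{markers} $\theta_s$, $\theta_s\bt_s$ and $\bt_s^2$, which sum to one. The whole list now sums to a positive integer $W$ of polynomial magnitude. Let $k\ge1$ be least with $\binom{2k}{k}\ge W$, and put $m_0=(\theta_x\bt_x)^k$. The coordinates of $\psi$ are the listed monomials multiplied by $m_0$, together with the $4^k$ terms of $(\theta_x+\bt_x)^{2k}$ from which $W$ copies of $m_0$ are removed. They sum to one, and the construction has polynomial size.

\emph{A satisfiable formula gives a tree.} Merge as in $(*)$. Apart from the markers, only points on at most two stages remain, and their sum is constant. On a pair $\{s,t\}$, the coefficient of $\theta_s\theta_t$ is zero, so there are equally many points with an even and with an odd number of barred factors. Each point of one kind is adjacent to each of the other, so they can all be merged. The same then holds on single stages. The markers of a stage also merge to $1$. Read backwards, these merges describe $W$ labelled trees. Attach them at $W$ leaves with monomial $m_0$ of the complete binary tree of depth $2k$ with the single stage $x$. This is a staged tree whose model is the image of $\psi$.

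\emph{A tree gives a satisfying assignment.} Suppose that $\psi$ parametrizes the model of a staged tree. We may take this tree to be binary, with parameters $\phi_j$. These are rational functions of $p$, and hence of $\theta$. By equality of dimensions they are algebraically independent. The markers show that each $\theta_s$ and each $\bt_s$ is a ratio of products of atomic probabilities. So there are as many $\phi_j$ as $\theta_s$, and clearing denominators in $\theta_s+\bt_s=1$ gives an identity $P_1+P_2=P_3$ between pairwise coprime products of the labels $\phi_j,\bar\phi_j$.

Some parameter $\phi_j$ occurs in this identity, and it must occur in at least two terms. By coprimality the three terms are, in some order, $A\phi_j^e$, $B\bar\phi_j^{e'}$ and $C$, where $e,e'\ge1$ and $A,B,C$ are free of $\phi_j$. Setting $\phi_j=0$ and $\phi_j=1$, and using positivity, shows that $C=P_3$ and $A=B=C$. Coprimality gives $A=B=C=1$, and then $e=e'=1$. Thus $\{\theta_s,\bt_s\}=\{\phi_j,\bar\phi_j\}$. The tree therefore has exactly our stages, and by unique factorization its leaves carry exactly our monomials.

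Give each vertex the product of the labels on its path. Call it \emph{deep} if this involves at least three stages other than $x$. By induction from the leaves, the monomial of a deep vertex is $m_0$ times a point on three or four such stages, and four occur only at leaves. Indeed, the children of a deep vertex are deep and so have the same factors from $x$. They therefore differ at another stage, which their parent does not involve. The sibling of a deep vertex is also deep, and for the same reason their points are adjacent. So the sibling relation provides the pairings in $(*)$, and the formula is satisfiable.
\end{proof}

\section{Discussion}

For square-free staged trees, the event tree does not have to be part of the input. The quadratic equations of the model and one of its points lead, by greedy choices, to a member of its statistical equivalence class. When stages may repeat, the model is still cut out by minors, but deciding whether a tree exists is NP-hard.

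Three limitations should be stated. First, our bounds are polynomial in the number of atoms. This is the size of the tree, but for a BN it is exponential in the number of variables, and we have not tried to reduce the large exponents. Second, the algorithm returns one representative of a class. As argued in~\cite{GS}, only features shared by the whole class can support a causal reading. Third, Theorem~\ref{thm:par} takes a family of distributions as its input. It does not settle the complexity of factorizing a formal polynomial for which no sum-to-one conditions are given.

Proposition~\ref{prop:ex} only needs to know that a candidate split is not obstructed. A natural next step is to test this by likelihood methods in place of moment estimates, which might give a practical procedure for selecting the event tree together with its stages.

\begin{thebibliography}{99}
\bibitem{CS} Cowell, R.G. and Smith, J.Q. (2014). Causal discovery through MAP selection of stratified chain event graphs. \emph{Electron. J. Stat.} \textbf{8} 965--997.
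\bibitem{DG} Duarte, E. and G\"orgen, C. (2020). Equations defining probability tree models. \emph{J. Symbolic Comput.} \textbf{99} 127--146.
\bibitem{DMS} Duarte, E., Marigliano, O. and Sturmfels, B. (2021). Discrete statistical models with rational maximum likelihood estimator. \emph{Bernoulli} \textbf{27} 135--154.
\bibitem{FS} Freeman, G. and Smith, J.Q. (2011). Bayesian MAP model selection of chain event graphs. \emph{J. Multivariate Anal.} \textbf{102} 1152--1165.
\bibitem{Ga} Garrabrant, S. (2021). Temporal inference with finite factored sets. arXiv:2109.11513.
\bibitem{GBRS} G\"orgen, C., Bigatti, A., Riccomagno, E. and Smith, J.Q. (2018). Discovery of statistical equivalence classes using computer algebra. \emph{Internat. J. Approx. Reason.} \textbf{95} 167--184.
\bibitem{GS} G\"orgen, C. and Smith, J.Q. (2018). Equivalence classes of staged trees. \emph{Bernoulli} \textbf{24} 2676--2692.
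\bibitem{Guo} Guo, S., T\'oth, V., Sch\"olkopf, B. and Husz\'ar, F. (2023). Causal de Finetti: On the identification of invariant causal structure in exchangeable data. \emph{Advances in Neural Information Processing Systems} \textbf{36}.
\bibitem{KLL} Kannan, R., Lenstra, A.K. and Lov\'asz, L. (1988). Polynomial factorization and nonrandomness of bits of algebraic and some transcendental numbers. \emph{Math. Comp.} \textbf{50} 235--250.
\bibitem{LJA} Lee, I., Jin, T. and Aragam, B. (2026). Beyond identifiability: Learning causal representations with few environments and finite samples. arXiv:2603.25796.
\bibitem{LLL} Lenstra, A.K., Lenstra, H.W. and Lov\'asz, L. (1982). Factoring polynomials with rational coefficients. \emph{Math. Ann.} \textbf{261} 515--534.
\bibitem{LV} Leonelli, M. and Varando, G. (2023). Context-specific causal discovery for categorical data using staged trees. \emph{Proceedings of AISTATS}. arXiv:2106.04416.
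\bibitem{PPL} Pauwels, E., Putinar, M. and Lasserre, J.-B. (2021). Data analysis from empirical moments and the Christoffel function. \emph{Found. Comput. Math.} \textbf{21} 243--273.
\bibitem{SRLV} Shoaib, M., Riccomagno, E., Leonelli, M. and Varando, G. (2026). Estimating staged event tree models via hierarchical clustering on the simplex. arXiv:2603.15568.
\bibitem{SA} Smith, J.Q. and Anderson, P.E. (2008). Conditional independence and chain event graphs. \emph{Artificial Intelligence} \textbf{172} 42--68.
\bibitem{To} Tovey, C.A. (1984). A simplified NP-complete satisfiability problem. \emph{Discrete Appl. Math.} \textbf{8} 85--89.
\bibitem{ZWG} Zhang, W., Wang, Y. and Gu, Y. (2026). Discrete causal representation learning. arXiv:2603.25017.
\end{thebibliography}

\end{document}
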